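# LP with Extra Constant Modulus Constraints: Counting Local Minimizers and Connected Components

Claude

*Autonomous unpublished manuscript*

*Abstract*—The inner majorization-minimization (iMM) method reduces a constant modulus quadratic program to a sequence of linear programs (LPs) with $N$ unit-modulus variables and $K$ linear inequalities. We ask how many local minimizers such an LP can have, and into how many pieces its feasible set can break. With one inequality, there are at most $2N$ strict local minimizers. With two inequalities, the feasible set has at most $N+1$ connected components. Both bounds hold for all data and are attained for every $N$. The proofs use the nodal domains of Newtonian potentials in $\mathbb R^5$. For any $K\le N$, some instances have at least $(2\lfloor N/K\rfloor)^K$ strict local minimizers. However, if the right-hand sides are independent, with densities at most $\phi$ times the uniform density on the ranges of the constraints, the expected number is at most $(1+2\phi)^K$ for every $N$. The worst-case order of growth with more constraints is left open.

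*Index Terms*—LP, Constant modulus, Local minimizers, Connected components, Nodal domains, Smoothed analysis.

## I. INTRODUCTION

The LP with extra constant modulus constraints is the basic step of the iMM method, which He [1] applied to hybrid beamforming. Its one-constraint case also occurs in reflecting surface design [2]. Both works study it through its Lagrange dual. The dual does not reveal how many other solutions can trap a local method. Nor does it reveal whether the phase shifters can be turned continuously from one feasible setting to another without violating a constraint.

In optimization, the model for such counts is the theorem of Martínez [5]: a quadratic function on one ball or sphere has at most one local nonglobal minimizer. On a product of circles, previous work includes conditions for global optimality in phase synchronization [3] and local convergence analysis for unit-modulus least squares [4]. We know of no count for the linearly constrained problem.

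In real algebraic geometry, the general bound on the number of components [6] is exponential in $N$. The polynomial bound of Barvinok [7] needs a fixed number of quadratic constraints, whereas here there are $N$. The closest sharp result concerns planar polygon spaces, which are cut from a torus by one complex linear equation and have at most two components [8].

In potential theory, the functions arising below occur as potentials of point charges restricted to a line. A linear bound on their critical points was conjectured in [9], and Wronskian methods give superlinear polynomial bounds on their zeros [10]. We need a joint count for $N$ such functions with mixed signs. It is obtained from three classical tools: axially symmetric potentials [11], nodal domain arguments [12], and Davenport–Schinzel sequences [13].

The contributions are as follows.

- With one linear constraint, the maximum number of strict local minimizers is exactly $2N$.
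- With two linear constraints, the maximum number of connected components is exactly $N+1$. For generic data, the number is determined by the $N$ coordinate projections.
- For any fixed $K$, the two counts can reach order $N^K$ and $N^{K-1}$, respectively. Under independent right-hand sides with bounded normalized densities, as in smoothed analysis [14], their expectations are bounded independently of $N$.

*Notation:* We write $j=\sqrt{-1}$, $\mathbb T=\{z\in\mathbb C:|z|=1\}$, and $\|\mathbf a\|_1=\sum_n|a_n|$. Conjugate and Hermitian transpose are $(\cdot)^*$ and $(\cdot)^H$. The principal submatrix indexed by $F$ is $\boldsymbol\Pi_{FF}$, and $\mathbf E_F$ is the diagonal projection onto $F$. The number of connected components of $X$ is $\beta(X)$. All feasible sets below are compact and semialgebraic, so this number is finite.

## II. LP WITH EXTRA CONSTANT MODULUS CONSTRAINTS

Let $f_k(\mathbf x)=b_k-\mathrm{Re}(\mathbf a_k^H\mathbf x)$, with $\mathbf a_k\in\mathbb C^N$ and $b_k\in\mathbb R$. The problem is

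$$\min_{\mathbf x\in\mathbb T^N} f_0(\mathbf x)\quad\text{s.t.}\quad f_k(\mathbf x)\le0,\quad k=1,\dots,K.\tag{1}$$

For $\boldsymbol\nu\in\mathbb R^K$, put $w_n=a_{0,n}+\sum_k\nu_ka_{k,n}$ and $h_n=|w_n|$. For $F\subseteq\{1,\dots,N\}$, let $\sigma_n=-1$ on $F$ and $\sigma_n=1$ elsewhere. Where all $h_n$ are positive, define

$$x^F_n(\boldsymbol\nu)=\sigma_n\frac{w_n}{h_n},\qquad g_F(\boldsymbol\nu)=\sum_n\sigma_nh_n-b_0-\sum_k\nu_kb_k.$$

The point $\mathbf x^\emptyset$ is the Lagrangian minimizer used in [1], and $\mathbf x^F$ reverses its entries in $F$. Direct calculation gives

$$g_F=-\Big(f_0+\sum_k\nu_kf_k\Big)(\mathbf x^F),\qquad \frac{\partial g_F}{\partial\nu_k}=-f_k(\mathbf x^F).\tag{2}$$

For a set $S$ of constraints, let $\mathbf B$ be the $|S|\times N$ matrix with entries $\mathrm{Im}(a_{k,n}^*w_n)/h_n^{3/2}$. Let $\boldsymbol\Pi$ be the orthogonal projection onto its row space. The Hessian of $g_F$ in the variables $\boldsymbol\nu_S$ is $\mathbf B(\mathbf I-2\mathbf E_F)\mathbf B^T$.

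**Lemma 1.** *Let $\mathbf x$ be a KKT point of (1) with active set $S$ and multiplier $\boldsymbol\nu$. Suppose that the active gradients on $\mathbb T^N$ are independent and all $h_n>0$. Then $\mathbf x=\mathbf x^F(\boldsymbol\nu)$ for some $F$. If $\mathbf x$ is a local minimizer, then $\boldsymbol\Pi_{FF}\succeq\mathbf I/2$. If $\boldsymbol\Pi_{FF}\succ\mathbf I/2$ and $\nu_k>0$ on $S$, then $\mathbf x$ is a strict local minimizer.*

*Proof.* Stationarity of the Lagrangian gives $x_n=\pm w_n/h_n$. Rotate each $x_n$ by $\theta_n$, and set $u_n=\sigma_n\sqrt{h_n}\,\theta_n$. The active constraints have derivative $\mathbf{Bu}$, and the Hessian form of the Lagrangian is $\|\mathbf u\|^2-2\|\mathbf E_F\mathbf u\|^2$. This form is nonnegative on $\ker\mathbf B$ exactly when $(\mathbf I-\boldsymbol\Pi)_{FF}\preceq\mathbf I/2$. It is positive definite there exactly when the inequality is strict. The standard second-order conditions [15, Ch. 12] finish the proof. $\square$

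The next lemma transfers upper bounds from generic data to all data.

**Lemma 2.** *Let a sequence of instances converge to (1), with constraint functions $f_k^{(i)}\le f_k$ on $\mathbb T^N$. If (1) has $M$ strict local minimizers, then instance $i$ has at least $M$ local minimizers for all large $i$. If the feasible set of (1) has $M$ components, then that of instance $i$ has at least $M$ for all large $i$.*

*Proof.* See Appendix A. $\square$

After any small change of $\mathbf a_k$, the required inequality is obtained by slightly decreasing $b_k$.

## III. ONE LINEAR CONSTRAINT: LOCAL MINIMIZERS

Let $K=1$. Write $g=g_\emptyset$, $g_n=g_{\{n\}}$ and $J_n=\mathrm{Im}(a_{0,n}^*a_{1,n})$. If $J_n\ne0$, then

$$\rho_n(\nu):=h_n''(\nu)=\frac{J_n^2}{h_n(\nu)^3}=\frac{\kappa_n}{\big((\nu-\xi_n)^2+\eta_n^2\big)^{3/2}},\tag{3}$$

where $\kappa_n>0$, $\xi_n=-\mathrm{Re}(a_{0,n}/a_{1,n})$ and $\eta_n=|\mathrm{Im}(a_{0,n}/a_{1,n})|>0$. Hence $g_n''=\sum_{m\ne n}\rho_m-\rho_n$.

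**Assumption 1.** All $J_n$ are nonzero, and the points $(\xi_n,\eta_n)$ are distinct. The number $b_1$ differs from every sum $\sum_n\pm|a_{1,n}|$. The zeros of each $g_n'$ are simple and nonzero.

The first sentence holds for almost all $\mathbf a_0,\mathbf a_1$. Given these, the rest holds for almost all $b_1$ by Sard's theorem.

Call $(n,\nu)$ a *peak* with label $n$ if $\nu>0$, $g_n'(\nu)=0$ and $g_n''(\nu)<0$. At a peak, $\rho_n$ exceeds the sum of the other $\rho_m$. Therefore, distinct peaks have distinct $\nu$.

**Proposition 1.** *Suppose that Assumption 1 holds and (1) is feasible. Then (1) has a unique global minimizer $\mathbf x^\star=\mathbf x^\emptyset(\nu^\star)$. Its other local minimizers correspond bijectively to the peaks, through $(n,\nu)\mapsto\mathbf x^{\{n\}}(\nu)$, and are strict.*

*Proof.* Feasibility gives $b_1<\|\mathbf a_1\|_1$, so $g$ attains its minimum over $[0,\infty)$ at some $\nu^\star$. By (2), $\mathbf x^\emptyset(\nu^\star)$ is a KKT point. Any KKT point with $F=\emptyset$ uniquely minimizes its Lagrangian, and so is the unique global minimizer.

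The condition on $b_1$ makes the gradient of an active constraint nonzero. Thus Lemma 1 applies at every local minimizer, and the multiplier is unique. If $F\ne\emptyset$, the constraint must be active. Then $\boldsymbol\Pi$ has rank one, with $\Pi_{nn}=\rho_n/\sum_m\rho_m$. Consequently $F=\{n\}$, $g_n'(\nu)=0$ and $g_n''(\nu)\le0$. Assumption 1 makes $(n,\nu)$ a peak. The converse follows from the last statement of Lemma 1. $\square$

**Lemma 3.** *Under Assumption 1, take any $M$ peaks $(n_i,\nu_i)$ with $\nu_1<\dots<\nu_M$. Then $M\le2N-1$. If the word $n_1\cdots n_M$ has no subsequence $n,m,n$ with $m\ne n$, then $M\le N$.*

*Proof.* See Appendix B. $\square$

**Theorem 1.** *For $K=1$ and arbitrary data, (1) has at most $2N$ strict local minimizers. For every $N$, equality holds on a nonempty open set of data.*

*Proof.* Under Assumption 1, the upper bound follows from Proposition 1 and Lemma 3. Lemma 2 extends it to all data.

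For sharpness, take

$$a_{1,n}=2^n,\qquad a_{0,n}=2^n(-\Lambda^{N+1}+j\Lambda^n),\qquad b_1=0.$$

With $\tau=\nu-\Lambda^{N+1}$, we have $h_m'=2^m\tau/\sqrt{\tau^2+\Lambda^{2m}}$. Thus each $g_n'$ is odd in $\tau$. As $\Lambda\to\infty$, its values at $\tau=\Lambda^{n-1/2}$ and $\tau=\Lambda^{n+1/2}$ tend to $2^n-2$ and $-2$, respectively.

Fix a large $\Lambda$. For $n\ge2$, the function $g_n'$ changes sign from positive to negative between these two points, and again between their negatives. The function $g_1'$ does so on $[-\Lambda^{3/2},\Lambda^{3/2}]$. All these intervals lie in $\nu>0$. A small change of $b_1$ ensures Assumption 1 and gives $2N-1$ peaks. These persist under perturbation, and $\mathbf x^\star$ is one more strict local minimizer. $\square$

## IV. TWO LINEAR CONSTRAINTS: CONNECTED COMPONENTS

To reuse Section III, name the two constraints $f_0$ and $f_1$:

$$X=\{\mathbf x\in\mathbb T^N:f_0(\mathbf x)\le0,\ f_1(\mathbf x)\le0\},\qquad X_n=\{x_n:\mathbf x\in X\}.$$

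Until Theorem 2, suppose that Assumption 1 holds and $X\neq\emptyset$. Then $\mathbf x^\star\in X$. The components of $X$ and $X_n$ containing $\mathbf x^\star$ and $x_n^\star$ are called *principal*.

For fixed $n$ and $s\in[0,\infty]$, let $\mathbf y(z,s)$ be $\mathbf x^\emptyset(s)$ with its $n$-th entry replaced by $z\in\mathbb T$. The case $s=\infty$ is defined by the limit. For finite $s$, set

$$\Phi(z,s)=g(s)-h_n(s)+\mathrm{Re}(w_n(s)^*z).$$

**Lemma 4.** *We have $X_n=\{z:\Phi(z,s)\ge0\text{ for all }s\ge0\}$. If $\mathbf y(z,s)$ and $\mathbf y(z',s')$ belong to $X$, and $z,z'$ lie in the same component of $X_n$, then the two points lie in the same component of $X$.*

*Proof.* For $\mathbf x\in X$, we have $\Phi(x_n,s)\ge-(f_0+sf_1)(\mathbf x)\ge0$.

Conversely, suppose that $\Phi(z,\cdot)\ge0$. This function is convex, and

$$f_1(\mathbf y(z,s))=-\partial_s\Phi,\qquad f_0(\mathbf y(z,s))=s\,\partial_s\Phi-\Phi.\tag{4}$$

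If it attains its minimum over $[0,\infty)$ at $s$, then (4) gives $\mathbf y(z,s)\in X$. Otherwise $\partial_s\Phi$ is negative and tends to zero, and (4) gives $\mathbf y(z,\infty)\in X$.

The two expressions in (4) are monotone in $s$, so $\{s:\mathbf y(z,s)\in X\}$ is an interval. For a component $\Gamma$ of $X_n$, consider the compact set $\{(z,s):z\in\Gamma,\ \mathbf y(z,s)\in X\}$. Its fibers over $\Gamma$ are nonempty and connected. Hence it is connected, as is its image under $\mathbf y$. $\square$

**Proposition 2.** *Every nonprincipal component of $X$ contains $\mathbf x^{\{n\}}(\nu)$ for a peak $(n,\nu)$ satisfying*

$$g_n(\nu)\ge0,\qquad g_n(\alpha)<0,\quad g_n(\alpha')<0\quad\text{for some }0\le\alpha<\nu<\alpha'.\tag{5}$$

*Moreover,*

$$\beta(X)=1+\sum_n\big(\beta(X_n)-1\big).\tag{6}$$

*Proof.* A minimizer of $f_0$ on a component of $X$ is a local minimizer of $f_0$ subject to $f_1\le0$. For a nonprincipal component, Proposition 1 identifies it as $\mathbf x^{\{n\}}(\nu)$ for a peak. By (2), $g_n(\nu)\ge0$. By Lemma 4, its $n$-th entry lies in a nonprincipal component of $X_n$.

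Put $c(s)=-w_n(s)/h_n(s)$. The set $\{z:\Phi(z,s)<0\}$ is nonempty exactly when $g_n(s)<0$. In that case it is an open arc centered at $c(s)$. As $s$ runs over $[0,\infty)$, the center moves strictly monotonically through less than a half-circle. In particular, it never meets $x_n^\star=-c(\nu^\star)$.

The points $c(\nu)$ and $x_n^\star$ belong to $X_n$ and divide $\mathbb T$ into two arcs. Each excluded arc lies in whichever of these contains its center. The centers with $s<\nu$ lie in one arc, and those with $s>\nu$ lie in the other. Both arcs must contain excluded points, because $c(\nu)$ and $x_n^\star$ are in different components of $X_n$. This proves (5).

For $m\ne n$, the short arc joining $w_m(\nu)/h_m(\nu)$ to $x_m^\star$ has its endpoints in $X_m$. It contains no center of an excluded arc for index $m$, so it lies in $X_m$. Thus each nonprincipal component of $X$ projects into a nonprincipal component of $X_n$ for exactly one $n$. This assignment is injective by Lemma 4. It is surjective because every point of $X_n$ comes from $X$. This proves (6). $\square$

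Lemma 3 now gives $\beta(X)\le2N$. The improvement to $N+1$ comes from the following restriction.

**Lemma 5.** *There are no three peaks $(n,\nu_1),(m,\nu_2),(n,\nu_3)$ satisfying (5), with $m\ne n$ and $\nu_1<\nu_2<\nu_3$.*

*Proof.* Define

$$\Psi_l(s,t)=h_l(t)+h_l(s)+h_l'(s)(t-s)=\frac{R_l(s,t)}{h_l(s)},$$

where $R_l(s,t)=h_l(s)h_l(t)+\mathrm{Re}(w_l(s)^*w_l(t))$ is positive and symmetric. We use two facts, valid for any distinct labels $n,m$.

(a) If $g_n'(s)=0$, $g_n(s)\ge0$ and $g_m(t)<0$, then $\Psi_m(s,t)>\Psi_n(s,t)$.

(b) If $\rho_n(s)\ge\rho_m(s)$, then $\{t:\Psi_m(s,t)>\Psi_n(s,t)\}$ is an interval, possibly empty.

Fact (b) is proved in Appendix C. For (a), the function $q=g-h_n-h_m$ is convex, and $g_n=q+h_m-h_n$. Hence $q$ lies above the tangent to $h_n-h_m$ at $s$. It follows that

$$0>g_m(t)=q(t)+h_n(t)-h_m(t)\ge\Psi_n(s,t)-\Psi_m(s,t).$$

Suppose that the three peaks exist. Since $g_m$ takes negative values on both sides of $\nu_2$, facts (a) and (b) give $\Psi_m(\nu_1,\nu_2)>\Psi_n(\nu_1,\nu_2)$. Since $g_n$ takes negative values on both sides of $\nu_1$, the same facts with the labels exchanged give $\Psi_n(\nu_2,\nu_1)>\Psi_m(\nu_2,\nu_1)$. Therefore,

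$$\frac{h_m(\nu_1)}{h_n(\nu_1)}<\frac{R_m(\nu_1,\nu_2)}{R_n(\nu_1,\nu_2)}<\frac{h_m(\nu_2)}{h_n(\nu_2)}.$$

By (3), the ratio $\rho_m/\rho_n$ is larger at $\nu_1$ than at $\nu_2$. But the definition of a peak makes it less than one at $\nu_1$ and greater than one at $\nu_2$. This is a contradiction. $\square$

**Theorem 2.** *For arbitrary data, two linear inequalities define a subset of $\mathbb T^N$ with at most $N+1$ connected components. For every $N$, equality holds on a nonempty open set of data.*

*Proof.* Under Assumption 1, use Proposition 2 to choose one peak for each nonprincipal component. Lemmas 5 and 3 show that at most $N$ peaks are chosen. Lemma 2 extends the bound to all data.

For sharpness, let $T_l(s)=(1+ls)/\sqrt{1+l^2}$ be the tangent to $\sqrt{1+s^2}$ at $s=l$. Write

$$L(s):=\max_{1\le l\le N}T_l(s)=\sum_{m=1}^{N-1}A_m|s-\zeta_m|-b_0-b_1s,$$

where $A_m>0$ and $m<\zeta_m<m+1$. Choose $w_m(s)=A_m(s-\zeta_m)$ for $m<N$, and $w_N(s)=1+js$. Put $c(s)=-(1+js)/\sqrt{1+s^2}$.

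If $\mathbf x\in X$ and $x_N=c(s)$ with $s\ge0$, then

$$0\le-(f_0+sf_1)(\mathbf x)\le L(s)-\sqrt{1+s^2}.\tag{7}$$

This forces $s\in\{1,\dots,N\}$.

Define $\mathbf p^l$ by $p^l_m=\mathrm{sign}(l-\zeta_m)$ for $m<N$, and $p^l_N=c(l)$. Then $(f_0+sf_1)(\mathbf p^l)=0$ for all $s$, so $\mathbf p^l\in X$. Equality in (7) determines all the other entries from $x_N=c(l)$. Hence each $\mathbf p^l$ is isolated in $X$.

Replacing the last entry of $\mathbf p^1$ by $1$ gives $-(f_0+sf_1)=T_1(s)+1$, and so gives another feasible point. The last entries of these $N+1$ points are separated by the excluded points $c(1/2),\dots,c(N+1/2)$. Decreasing $b_0,b_1$ slightly makes all $N+1$ points strictly feasible and preserves these exclusions. The resulting configuration persists under perturbation. $\square$

For the iMM method, take $\mathbf a_k=2[(t_k\mathbf I-\mathbf Q_k)\mathbf x_i-\mathbf p_k]$ in the notation of [1]. Theorem 2 applies to every subproblem with two constraints, including the two-user designs simulated there. The original quadratic problem has no such bound. The single constraint $\sum_l|x_{3l-2}+x_{3l-1}+x_{3l}|^2\le0$ already gives $2^{\lfloor N/3\rfloor}$ components.

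## V. ANY NUMBER OF LINEAR CONSTRAINTS

The linear bounds do not survive the addition of one more constraint.

**Theorem 3.** *For $N\ge K\ge1$, some instance of (1) has at least $(2\lfloor N/K\rfloor)^K$ strict local minimizers. For $K\ge2$ and $N\ge K-1$, some feasible set has at least $\lfloor N/(K-1)\rfloor^{K-1}$ components.*

*Proof.* For the first statement, place the example of Theorem 1 on $K$ disjoint blocks, and add the objectives. Add $-\mathrm{Re}(x_n)$ to the objective for each unused entry.

For the second, place the unperturbed example of Theorem 2 on $K-1$ disjoint blocks. Impose $f_1\le0$ on each block, and require the sum of the functions $f_0$ to be nonpositive. Near $\mathbf p^l$, the constraint $f_1\le0$ implies $f_0\ge0$, with equality only at $\mathbf p^l$. Thus every product of such points is isolated. Unused entries multiply it by a connected torus. $\square$

Large counts nevertheless require special right-hand sides. The range of $\mathrm{Re}(\mathbf a_k^H\mathbf x)$ has length $2\|\mathbf a_k\|_1$, which sets the scale in the next theorem.

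**Theorem 4.** *Fix any $\mathbf a_0$ and any nonzero $\mathbf a_1,\dots,\mathbf a_K$. Let $b_1,\dots,b_K$ be independent, and let $b_k$ have density at most $\phi/(2\|\mathbf a_k\|_1)$. Then the expected number of strict local minimizers of (1) is at most $(1+2\phi)^K$. The expected number of components of its feasible set is at most $(1+2\phi)^{K-1}$.*

*Proof.* Stack the real and imaginary parts of $[\mathbf a_0,\dots,\mathbf a_K]$ into a $2N\times(K+1)$ matrix. Suppose first that all its square submatrices are nonsingular. In this case we count all local minimizers. At most one has an empty active set.

Fix a nonempty active set $S$. By Sard's theorem, the active gradients are almost surely independent at all points with this active set. Consider KKT points for which $Z=\{n:w_n=0\}$ is nonempty. Their multipliers lie in an affine space of dimension $|S|-2|Z|$, which is empty if this number is negative. Each such point is determined by its multiplier, finitely many signs, and $|Z|$ phases. The corresponding vectors $\mathbf b_S$ therefore lie in smooth images of manifolds of dimension $|S|-|Z|$, which form a null set. Hence Lemma 1 applies almost surely.

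Let $\Omega\subset\mathbb R^S$ be the set where all $h_n>0$ and $\mathbf{BB}^T\succ0$. Let $\Omega_F\subseteq\Omega$ be the subset where $\boldsymbol\Pi_{FF}\succeq\mathbf I/2$, and put $G_F=\sum_n\sigma_nh_n$. Each local minimizer with active set $S$ gives a distinct pair $(F,\boldsymbol\nu)$, with $\boldsymbol\nu\in\Omega_F$ and $\nabla G_F(\boldsymbol\nu)=\mathbf b_S$.

Since $0\le2\lambda-1\le\lambda$ for $\lambda\in[1/2,1]$, on $\Omega_F$ we have

$$|\det\nabla^2G_F|=\det(\mathbf{BB}^T)\,|\det(\mathbf I-2\boldsymbol\Pi_{FF})|\le\det(\mathbf{BB}^T)\det\boldsymbol\Pi_{FF}.$$

All principal minors of $\boldsymbol\Pi$ are nonnegative, and their sum is $\det(\mathbf I+\boldsymbol\Pi)=2^{|S|}$. By the area formula [16], the integral over $\mathbf b_S$ of the number of pairs is at most

$$\sum_F\int_{\Omega_F}|\det\nabla^2G_F|\le2^{|S|}\int_\Omega\det\nabla^2G_\emptyset\le2^{|S|}\prod_{k\in S}2\|\mathbf a_k\|_1.$$

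For the last inequality, $G_\emptyset$ is convex and has positive definite Hessian on $\Omega$, so its gradient is injective there. The gradient takes values in $\prod_{k\in S}[-\|\mathbf a_k\|_1,\|\mathbf a_k\|_1]$.

The expected count for $S$ is thus at most $(2\phi)^{|S|}$. Summing over $S$ gives $(1+2\phi)^K$. Each component of the feasible set contains a local minimizer of $f_K$ subject to the other $K-1$ constraints. This gives the second bound.

Finally, approximate arbitrary vectors $\mathbf a_k$ by generic ones, and decrease each $b_k$ by a deterministic amount tending to zero, as Lemma 2 requires. The density parameters tend to $\phi$. Lemma 2 and Fatou's lemma give both bounds in general. $\square$

Exponential dependence on $K$ cannot be avoided. Take $N=K$, constraints $\mathrm{Re}(x_k)\ge b_k$ with $b_k$ uniform on $[-1,1]$, and objective $\sum_k(\Lambda\,\mathrm{Re}\,x_k-\mathrm{Im}\,x_k)$. Here $\phi=1$. As $\Lambda\to\infty$, both endpoints of every feasible arc are strict local minimizers with probability tending to one. The expected count tends to $2^K$.

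## VI. CONCLUSIONS

For the LP with extra constant modulus constraints, the first nontrivial cases of both counting problems are settled. One inequality allows exactly $2N$ strict local minimizers in the worst case, and two inequalities allow exactly $N+1$ components. For any $K$, independent right-hand sides with bounded normalized densities give expected counts bounded independently of $N$. We have not proved a worst-case upper bound matching Theorem 3 for more constraints. The argument of Appendix B is planar and does not extend to several multipliers.

## APPENDIX A
## PROOF OF THE PERTURBATION RESULT IN LEMMA 2

Let $f=\max_{k\ge1}f_k$. Choose disjoint open neighborhoods of the components of the feasible set. Outside their union, $f\ge\delta$ for some $\delta>0$. For large $i$, the new feasible set contains the old one and lies in this union. It therefore has at least as many components.

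For the minimizers, choose disjoint closed balls in $\mathbb T^N$, each with a strict local minimizer $\mathbf p$ as its center and unique feasible minimizer. By compactness, $\max\{f,f_0-f_0(\mathbf p)\}\ge\delta>0$ on the boundary of each ball. For large $i$, the point $\mathbf p$ remains feasible and has a smaller objective than every feasible boundary point. Thus the new minimum over each ball is attained in its interior, at a local minimizer.

## APPENDIX B
## PROOF OF THE COUNTING RESULT IN LEMMA 3

On the closed half-plane $\mathcal H=\{(\nu,r):r\ge0\}$, define

$$u_n(\nu,r)=\kappa_n\int_{S^3}\big((\nu-\xi_n)^2+\|r\mathbf e-\eta_n\boldsymbol\omega\|^2\big)^{-3/2}\,d\boldsymbol\omega.$$

Here $\mathbf e\in\mathbb R^4$ is a unit vector, and $d\boldsymbol\omega$ is the uniform probability measure on $S^3$.

As a function of $(\nu,\mathbf y)\in\mathbb R\times\mathbb R^4$ with $r=\|\mathbf y\|$, this is the Newtonian potential of a uniformly charged three-sphere in $\mathbb R^5$. It is harmonic off that sphere and tends to zero at infinity. It tends to $+\infty$ at the sphere by Fatou's lemma, because the inverse cube of distance is not locally integrable in dimension three. The sphere corresponds to the pole $z_n=(\xi_n,\eta_n)\in\mathcal H$.

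Put $v_n=u_n-\sum_{m\ne n}u_m$. The poles are distinct, so $v_n$ is continuous from $\mathcal H$ to $[-\infty,\infty]$. It equals $+\infty$ at $z_n$ and $-\infty$ at the other poles. On the axis, (3) gives $v_n(\nu,0)=-g_n''(\nu)$.

Every component of $\{v_n>0\}$ or $\{v_n<0\}$ contains a pole. Otherwise, its preimage in $\mathbb R^5$ would be an open set on which $v_n$ is harmonic and nonzero, while vanishing on the boundary and at infinity. This contradicts the maximum principle.

Consequently, $U_n=\{v_n>0\}$ is connected and contains $z_n$. Since $v_n+v_m\le0$ away from the poles, we have $U_m\subseteq\{v_n<0\}$ for $m\ne n$. Thus the sets $U_n$ are disjoint, and every component of $\{v_n<0\}$ contains a whole $U_m$ with $m\ne n$.

These sets and components are relatively open, hence path connected. We use the elementary fact that disjoint paths in $\mathcal H$ cannot join interlacing pairs of points on the axis.

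Suppose that the given word has $d\ge1$ distinct labels. Each $(\nu_i,0)$ lies in $U_{n_i}$, so the word has no subsequence $n,m,n,m$ with $m\ne n$. Call $i$ a *repeat* if $n_i=n_{i+1}$, and let $P$ be the number of repeats. Merging equal neighbors leaves a word of length $M-P$. A word on $d$ letters with no equal neighbors and no subsequence $n,m,n,m$ has length at most $2d-1$ [13]. Hence

$$M-P\le2d-1.\tag{8}$$

It remains to show that $P\le N-d$. Let $i$ be a repeat with label $n$. The function $g_n'$ vanishes at $\nu_i$ and $\nu_{i+1}$, and $g_n''$ is negative at both. Therefore $g_n''(t_i)>0$ at some $t_i\in(\nu_i,\nu_{i+1})$.

Let $V_i$ be the component of $\{v_n<0\}$ containing $(t_i,0)$, and choose $m_i$ with $U_{m_i}\subseteq V_i$. Since $V_i$ is disjoint from $U_n$, it meets the axis only inside $(\nu_i,\nu_{i+1})$. In particular, $m_i$ does not occur in the word.

Suppose that $m_i=m_l$ for two repeats $i<l$. Then $V_i\cup V_l$ is connected. Also, $V_l$ is disjoint from $U_{n_i}$. This is immediate if $n_l=n_i$. Otherwise, $U_{n_i}$ lies in a single component of $\{v_{n_l}<0\}$. That component contains $(\nu_i,0)$, so it is not $V_l$.

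Thus $V_i\cup V_l$ joins $t_i$ to $t_l$ while avoiding $U_{n_i}$, which joins $\nu_i$ to $\nu_{i+1}$. These pairs interlace, a contradiction. The labels $m_i$ are therefore distinct, and $P\le N-d$.

By (8), $M\le N+d-1\le2N-1$. If the word has no subsequence $n,m,n$, then $M-P=d$, and so $M\le N$.

## APPENDIX C
## PROOF OF THE INTERVAL PROPERTY IN LEMMA 5

Fix $s$ and put $\tau=t-s$. For an index $l$, write $W=h_l(s)$, $D=h_l'(s)$ and $\rho=\rho_l(s)$. Since $h_l^2$ is quadratic,

$$h_l(t)^2=(W+D\tau)^2+W\rho\tau^2.$$

Hence $\Psi_l=\Psi_l(s,t)$ is the unique positive root of

$$Y^2-2(W+D\tau)Y-W\rho\tau^2=0.$$

Define $P_l(z)=1/W-2Dz/W-\rho z^2$. Dividing the quadratic by $WY^2$ shows that, for $Y>0$,

$$Y>\Psi_l\iff P_l(\tau/Y)>2/Y,$$

with equality on the right at $Y=\Psi_l$. Take $l=n$ and $Y=\Psi_m$, and put $z(t)=\tau/\Psi_m$. Then

$$\Psi_m>\Psi_n\iff(P_n-P_m)(z(t))>0.$$

If $\rho_n(s)\ge\rho_m(s)$, the polynomial $P_n-P_m$ is concave, so its positivity set is an interval. The continuous map $z(t)$ is injective because $\tau=2z/P_m(z)$, and hence it is monotone. The preimage of that interval is an interval, as claimed.
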